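# Omega-Limit Sets at Finite Dwell Time in Power Grids With Switching Equilibria: Size Estimates and an Exact Formula for Overdamped On–Off Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the net load of a linear grid model switches infinitely slowly, the $\Omega$-limit set of the state is a finite union of arcs joining the equilibria. We ask what these arcs become at a finite dwell time $T$. We consider switching affine systems in $\mathbb R^n$ whose matrices are Hurwitz with simple eigenvalues. For large $T$, and under an explicit determinant condition, we determine up to constant factors the volume of the $\Omega$-limit set and its covering number at every resolution. The exponents solve a shortest-path problem built from partial sums of the decay rates. We then consider two modes with a common matrix and a controllable on–off load. Here, for any $T>0$, a bounded number of switches generates the whole limit set from the equilibria if and only if the spectrum is real. For real decay rates $\alpha_1<\dots<\alpha_n$, we prove that $n$ switches suffice in each mode if and only if $e^{-\alpha_2T}+\dots+e^{-\alpha_nT}\le1$. Under this condition, the part of the limit set in each mode has a closed-form volume.

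---

Protection schemes, attacks on inverters, and large intermittent consumers move a power grid between operating modes with different equilibria. The state of such a grid approaches a set rather than a point. Abdelgalil et al. (2025), building on Baradaran and Teel (2020), identified this set in the limit of infinitely slow switching: start at an equilibrium, switch once, and follow the new mode forever. They proved that the resulting union of arcs is semi-globally practically asymptotically stable. At a fixed dwell time, their results confine the trajectories to a tube around the arcs or to a ball, but do not describe the limit set inside these enclosures.

Other outer bounds for systems with multiple equilibria appear in Alpcan and Başar (2010), Makarenkov and Phung (2017), and Veer and Poulakakis (2020). Della Rossa et al. (2022) construct the attractor under arbitrary switching and compute bounding regions under dwell time. Boarotto and Sigalotti (2019) show that dwell-time reachable sets have nonempty interior under a Lie rank condition. Without a dwell time, bounds on the number of switches for real spectra go back to Feldbaum (1953) and to the Markov moment problem (Krein and Nudelman, 1977), and volumes of reachable sets are computed in Zhao (2020) and Haddad et al. (2023). Those sets are convex, whereas a dwell time destroys convexity in general. We know of no earlier determination of the order of the volume of the limit set at finite dwell time, or of the dwell times for which $n$ switches generate it.

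For Hurwitz modes with simple eigenvalues, our contributions are as follows. *(i)* For large dwell times, we bound the volume and all covering numbers of the limit set, and we prove matching lower bounds under a determinant condition. *(ii)* For the aggregate grid model with switching load, inertia, and damping, we reduce that condition to a comparison of eigenvalues. *(iii)* For a controllable on–off load with a common matrix, we determine when the one-switch formula of Abdelgalil et al. (2025) has an exact analogue with finitely many switches. We find the exact dwell-time threshold for $n$ switches, and the volume in each mode above that threshold.

Section 1 collects notation and two classical facts, and Section 2 describes the model. Section 3 contains the results and their proofs. Section 4 evaluates them on a 39-bus example, and Section 5 concludes.

## 1. Preliminaries

We write $\mathbb B$ for the closed unit ball, $e_1$ for the first coordinate vector, and $\operatorname{vol}$ for Lebesgue measure. The covering number $N(X,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ needed to cover $X\subset\mathbb R^n$. It is unchanged by taking the closure of $X$, and
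$$N(X,\varepsilon)\le(3\rho/\varepsilon)^nN(X,\rho),\qquad 0<\varepsilon\le\rho.\tag{1}$$
The letter $C$ denotes positive constants that depend only on the system and may change from line to line. In particular, they do not depend on $T$ or $\varepsilon$.

**Fact 1** (Gabrielov, 1968; see Bierstone and Milman, 1988). Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on $\mathbb R^k$. The number of isolated solutions in $[0,1]^k$ of $g_1=\dots=g_k=0$ is bounded uniformly over $g_1,\dots,g_k\in\mathcal F$.

**Fact 2** (see Karlin and Studden, 1966). Let $\alpha_1<\dots<\alpha_m$ be real. A nonzero real combination of the functions $e^{-\alpha_it}$ has at most $m-1$ real zeros, counted with multiplicity. For $a_1<\dots<a_m$, the determinant $\det(e^{-\alpha_ia_l})$ is nonzero with sign $(-1)^{m(m-1)/2}$.

By Fact 2, any $m-1$ distinct points are the zeros of such a combination. It is unique up to scale, these zeros are simple, and it has no others.

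## 2. Problem Formulation

### 2.1. Power Transmission System Model

We use the aggregate model of Abdelgalil et al. (2025), with the non-switching part of the load held constant:
$$
\begin{aligned}
M_q\dot\omega&=-D_q\omega+\mathbf 1^\top P-L_q,\\
\operatorname{diag}(\tau_g)\dot P&=-P+P^*+\zeta(z-\mathbf 1^\top P^*)-K\omega,\\
\tau_z\dot z&=-z+\beta\omega+\mathbf 1^\top P.
\end{aligned}\tag{2}
$$
Here $\omega$ is the frequency deviation, $P$ collects the mechanical powers, and $z$ is the state of the secondary controller. The time constants $\tau_g,\tau_z>0$, setpoints $P^*$, governor gains $K\ge0$, gain $\beta<0$, and participation factors $\zeta$, with $\mathbf 1^\top\zeta=1$, are fixed. The inertia $M_q>0$, damping $D_q$, and net load $L_q$ depend on a mode $q$ in a finite set $\mathcal Q$ with at least two elements.

This is an instance of
$$\dot y=f_q(y):=A_qy+b_q,\qquad y\in\mathbb R^n.\tag{3}$$
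We always take $A_q$ Hurwitz. Mode $q$ then has equilibrium $y_q^*=-A_q^{-1}b_q$ and flow $\Theta_t^q(y)=y_q^*+e^{A_qt}(y-y_q^*)$.

### 2.2. The Limit Set at Finite Dwell Time

A timer $\tau\in[0,1]$ with $\dot\tau\in[0,1/T]$ enforces the dwell time. When $\tau=1$, a jump may change the mode and reset $\tau$ to zero, leaving $y$ unchanged. This is a hybrid system in the sense of Goebel et al. (2012).

Let $\mathcal K$ be a compact set containing every $(y_q^*,q,1)$. The set $\Omega(\mathcal K)$ consists of all limits of points $\xi_i(t_i,j_i)$, where the $\xi_i$ are solutions from $\mathcal K$, $t_i$ is time, $j_i$ counts jumps, and $t_i+j_i\to\infty$. Our objects of study are
$$\mathcal Y_T^q:=\{y:(y,q,\tau)\in\Omega(\mathcal K)\text{ for some }\tau\},\qquad \mathcal Y_T:=\bigcup_q\mathcal Y_T^q.$$

A *word* is a sequence of modes in which consecutive modes differ. Let $\mathcal R_{T,m}^q$ consist of $y_q^*$ and all points
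$$\Theta_{t_k}^{q_k}\circ\dots\circ\Theta_{t_1}^{q_1}(y_{q_0}^*),\qquad t_1,\dots,t_{k-1}\ge T,\quad t_k\ge0,\tag{4}$$
where $1\le k\le m$ and $(q_0,\dots,q_k)$ is a word ending in $q$. The arcs of Abdelgalil et al. (2025) form the set $\bigcup_q\mathcal R_{T,1}^q$, which does not depend on $T$.

The next statement is a routine counterpart of Della Rossa et al. (2022, Theorem 1). It is proved in the Appendix.

**Proposition 1.** *There are $T_0,R>0$ such that, for $T\ge T_0$,*
$$\mathcal Y_T^q=\overline{\textstyle\bigcup_m\mathcal R_{T,m}^q}\subset R\mathbb B.$$
*If all $A_q$ coincide, this holds for every $T>0$.*

## 3. Main Results

**Assumption 1.** Each $A_q$ is Hurwitz and has simple eigenvalues.

Order the eigenvalues $\lambda_1^q,\dots,\lambda_n^q$ by decreasing real part, breaking ties by decreasing imaginary part. Let $u_i^q\in\mathbb C^n$ be corresponding eigenvectors, and set
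$$\alpha_i^q:=-\operatorname{Re}\lambda_i^q,\qquad\Lambda_j^q:=\alpha_1^q+\dots+\alpha_j^q.$$
We omit the superscript when the matrices coincide.

### 3.1. Switching Loads, Inertia, and Damping

Define $\kappa_1:=0$ and
$$\kappa_k:=\min_{\text{words }(q_1,\dots,q_{k-1})}\big(\Lambda_1^{q_1}+\Lambda_2^{q_2}+\dots+\Lambda_{k-1}^{q_{k-1}}\big),\qquad2\le k\le n.$$
This is a shortest-path problem in a layered graph. Our lower bounds require the following condition.

**Assumption 2.** For all modes $r\ne q$ and all $1\le j\le n$,
$$\Delta_j(r,q):=\det\big[u_1^r,\dots,u_{j-1}^r,\ f_q(y_r^*),\ u_{j+1}^q,\dots,u_n^q\big]\ne0.$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. There are $C,T_1>0$ such that, for all $T\ge T_1$ and $\varepsilon\in(0,1]$,*
$$C^{-1}\max_{1\le k\le n}\frac{e^{-\kappa_kT}}{\varepsilon^k}\le N(\mathcal Y_T,\varepsilon)\le C\max_{1\le k\le n}\frac{e^{-\kappa_kT}}{\varepsilon^k},\tag{5}$$
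$$C^{-1}e^{-\kappa_nT}\le\operatorname{vol}(\mathcal Y_T)\le Ce^{-\kappa_nT}.\tag{6}$$
*The upper bounds require only Assumption 1.*

To interpret the theorem, suppose that the matrices coincide, and put $\Lambda_0=0$. For $k<n$, the $k$th term in (5) dominates when $e^{-\Lambda_kT}\le\varepsilon\le e^{-\Lambda_{k-1}T}$. Thus the limit set is covered like a curve at coarse resolution, like a surface below $e^{-\alpha_1T}$, like a three-dimensional body below $e^{-(\alpha_1+\alpha_2)T}$, and so on. Its volume exponent is
$$\kappa_n=\sum_{i=1}^n(n-i)\alpha_i\ge\tbinom n2\alpha_1.$$
A tube of radius $e^{-\alpha_1T}$ around the arcs has exponent only $(n-1)\alpha_1$. For $n\ge3$, the limit set is therefore exponentially smaller in volume than the tube.

**Remark 1.** Assumption 2 holds for almost all data satisfying Assumption 1. For almost all pairs $A_r,A_q$, the $n-1$ eigenvectors in $\Delta_j(r,q)$ are independent. The equation $\Delta_j(r,q)=0$ then confines $b_q$ to a proper affine subspace.

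The grid (2) is not generic, because its modes differ in one equation only. That structure allows a direct verification.

**Corollary 1.** *Consider (2) with Hurwitz modes and pairwise distinct loads $L_q$. The subspace $V=\operatorname{span}\{A_q^ie_1:i\ge0\}$ does not depend on $q$, and a fixed translate of $V$ contains $\mathcal Y_T$ for $T\ge T_0$. Suppose that the restrictions $A_q|_V$ have simple eigenvalues satisfying*
$$\lambda_i^r\ne\lambda_m^q\qquad\text{whenever }r\ne q\text{ and }m\ge i+2.\tag{7}$$
*Then (5) and (6) hold in that translate, with $n=\dim V$ and these eigenvalues. Condition (7) is automatic when only the load switches.*

The upper bounds rest on the following notion. Let $1\ge d_1\ge\dots\ge d_n>0$. A set $X$ has *profile* $(d_1,\dots,d_n)$ if $X\subset C\mathbb B$ and
$$N(X,\varepsilon)\le C\prod_{i=1}^n\max\{1,d_i/\varepsilon\}\qquad\text{for all }\varepsilon>0.$$
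Both $X$ and $d$ may depend on $T$, but $C$ may not. Write $\mathcal O_qX:=\bigcup_{t\ge0}\Theta_t^q(X)$. Part (b) below uses the ellipsoid coverings of Douady and Oesterlé (1980).

**Proposition 2.** *Let Assumption 1 hold, and let $X$ have profile $(d_1,\dots,d_n)$. Then:*

*(a) $\mathcal O_qX$ has profile $(1,d_1,\dots,d_{n-1})$;*

*(b) $\Theta_T^q(X)$ has profile $(\sigma_1d_1,\dots,\sigma_nd_n)$, where $\sigma_i=e^{-\alpha_i^qT}$.*

**Proof:** Both sets are uniformly bounded.

(a) Boundedness handles $\varepsilon>1$. For $\varepsilon\le1$, take a minimal cover of $X$ by $\varepsilon$-balls. The forward orbit of each center has length at most $C$, so $C/\varepsilon$ balls of radius $\varepsilon$ cover it. The maps $\Theta_t^q$, $t\ge0$, are uniformly Lipschitz. Together with (1), this gives
$$N(\mathcal O_qX,\varepsilon)\le C\varepsilon^{-1}N(X,\varepsilon),$$
which proves the claim for $d_n\le\varepsilon\le1$. For $\varepsilon<d_n$, apply (1) with $\rho=d_n$ to obtain the bound $C\varepsilon^{-n}d_1\cdots d_{n-1}$.

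(b) In a fixed real basis, $e^{A_qT}$ equals $\operatorname{diag}(\sigma_i)$ times an orthogonal matrix. Hence the image of a $\rho$-ball is covered by $C\prod_i\max\{1,\sigma_i\rho/\varepsilon\}$ balls of radius $\varepsilon$. For every $\rho>0$, it follows that
$$N(\Theta_T^q(X),\varepsilon)\le C\prod_i\max\{1,d_i/\rho\}\max\{1,\sigma_i\rho/\varepsilon\}.$$
Choose $\rho=\max_i\min\{d_i,\varepsilon/\sigma_i\}$. Since $d_i$ is nonincreasing and $\varepsilon/\sigma_i$ is nondecreasing, $\rho$ lies between $d_i$ and $\varepsilon/\sigma_i$ for every $i$. The two ratios in the $i$th factor are then on the same side of $1$, so that factor equals $\max\{1,\sigma_id_i/\varepsilon\}$. ∎

**Proof of Theorem 1:** *Upper bounds.* For $r\ne q_0$ we have $y_{q_0}^*=\lim_{t\to\infty}\Theta_t^{q_0}(y_r^*)$. Thus every point (4) is a limit of such points with at least $n$ switches. Keeping the last $n$ arcs and using Proposition 1, we find that $\mathcal Y_T$ lies in the closure of the union, over words $(q_1,\dots,q_n)$, of the sets
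$$\mathcal O_{q_n}\big(\Theta_T^{q_{n-1}}\mathcal O_{q_{n-1}}\big)\cdots\big(\Theta_T^{q_1}\mathcal O_{q_1}\big)(R\mathbb B).$$

For a profile $d$, put $p_k=d_1\cdots d_k$ and $p_0=1$. The ball has profile $(1,\dots,1)$. By Proposition 2, the operation $\mathcal O_q$ replaces $p_k$ by $p_{k-1}$, and $\Theta_T^q$ multiplies $p_k$ by $e^{-\Lambda_k^qT}$. The displayed set therefore has a profile with
$$p_k=\exp\Big(-T\sum_{j=1}^{k-1}\Lambda_j^{q_{n-k+j}}\Big)\le e^{-\kappa_kT}.$$
Since $d_1=1\ge\varepsilon$, we have $\prod_i\max\{1,d_i/\varepsilon\}=\max_{1\le k\le n}p_k\varepsilon^{-k}$. Summing over the finitely many words proves the upper bound in (5). Multiplying by $(2\varepsilon)^n$ and letting $\varepsilon\to0$ proves the one in (6).

*Lower bounds.* We estimate the Jacobian with respect to the dwell durations, which Boarotto and Sigalotti (2019, Proposition 7) use qualitatively. Fix $k$, and take a word $(q_0,\dots,q_k)$ whose part $(q_1,\dots,q_{k-1})$ attains $\kappa_k$. For $s\in[0,1]^k$, set $t_j=T+s_j$ for $j<k$ and $t_k=s_k$. Define
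$$y_0=y_{q_0}^*,\qquad y_j=\Theta_{t_j}^{q_j}(y_{j-1}),\qquad E_j=e^{A_{q_j}t_j}.$$
Then $y_k(s)\in\mathcal Y_T$. We have $\partial_iy_j=E_j\partial_iy_{j-1}$ for $i<j$, and $\partial_jy_j=E_jf_{q_j}(y_{j-1})$. Hence $W_j:=\partial_1y_j\wedge\dots\wedge\partial_jy_j$ satisfies
$$W_j=(\wedge^jE_j)\big(W_{j-1}\wedge f_{q_j}(y_{j-1})\big),\qquad W_0=1.\tag{8}$$

Define $\overline W_j$ by the same recursion, with $f_{q_j}(y_{q_{j-1}}^*)$ in place of $f_{q_j}(y_{j-1})$. These two vectors are bounded and differ by at most $Ce^{-\alpha T}$, where $\alpha=\min_q\alpha_1^q$. Diagonalizability gives $|\wedge^jE_j|\le Ce^{-\Lambda_j^{q_j}t_j}$. By multilinearity,
$$|W_k-\overline W_k|\le Ce^{-(\kappa_k+\alpha)T}.\tag{9}$$

Expand each $\wedge^jE_j$ in its eigenbasis. This writes $\overline W_k$ as a combination, with constant vector coefficients, of the functions
$$\exp\Big(\sum_{j=1}^kt_j\sum_{i\in I_j}\lambda_i^{q_j}\Big),\qquad I_j\subset\{1,\dots,n\},\quad|I_j|=j.$$
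The choice $I_j=\{1,\dots,j\}$ uniquely maximizes each inner sum in the lexicographic order of real and imaginary parts. No other choice therefore produces the same function. By (8), its coefficient is
$$\prod_{j=1}^k\frac{\Delta_j(q_{j-1},q_j)}{\det[u_1^{q_j},\dots,u_n^{q_j}]}\;u_1^{q_k}\wedge\dots\wedge u_k^{q_k}\ne0.$$

In the variables $s$, this coefficient acquires a factor of modulus $e^{-\kappa_kT}$. Distinct exponentials in $s$ are linearly independent on $[0,1]^k$, and our finite list of them does not depend on $T$. By equivalence of norms, $\int|\overline W_k|\,ds\ge C^{-1}e^{-\kappa_kT}$. By (9), the same bound holds for $W_k$ when $T$ is large.

The components of $W_k$ are the maximal minors of $\partial y_k/\partial s$. Thus some coordinate projection $\Pi:\mathbb R^n\to\mathbb R^k$ satisfies
$$\int_{[0,1]^k}\big|\det\partial_s(\Pi y_k)\big|\,ds\ge C^{-1}e^{-\kappa_kT}.$$
For all $T$ and $x\in\mathbb R^k$, the components of $\Pi y_k(s)-x$ lie in one finite-dimensional space of analytic functions. It is spanned by the real and imaginary parts of $\exp(\sum_j\nu_js_j)$, where $\nu_j$ is zero or an eigenvalue of $A_{q_j}$. By Fact 1, each $x$ has at most $C$ preimages at which the Jacobian is nonzero. The area formula now gives
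$$\operatorname{vol}_k(\Pi\mathcal Y_T)\ge C^{-1}e^{-\kappa_kT}.$$
For $k=n$, this completes (6). For every $k$, the left side is at most $(2\varepsilon)^kN(\mathcal Y_T,\varepsilon)$, which completes (5). ∎

**Proof of Corollary 1:** The range of $A_r-A_q$ lies in $\mathbb Re_1$. A subspace containing $e_1$ is thus invariant under $A_r$ exactly when it is invariant under $A_q$, so $V$ is independent of $q$.

The equilibrium of mode $r$ has $\omega=0$ and $\mathbf 1^\top P=L_r$. Hence
$$A_q(y_r^*-y_q^*)=f_q(y_r^*)=M_q^{-1}(L_r-L_q)e_1.$$
It follows that $y_q^*+V$ contains all equilibria and is invariant under all modes. By Proposition 1, we may restrict the system to it.

Choose a linear functional $c$ on $V$ with $cA_q^ie_1=0$ for $i\le n-2$ and $cA_q^{n-1}e_1=1$. By induction, $cA_r^i=cA_q^i$ for $i\le n-1$ and every $r$. Use the companion coordinates $(cy,cA_qy,\dots,cA_q^{n-1}y)$. In them, $e_1$ becomes $(0,\dots,0,1)$, and an eigenvector of any mode with eigenvalue $\lambda$ becomes a nonzero multiple of $(1,\lambda,\dots,\lambda^{n-1})$.

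Consequently, $\Delta_j(r,q)$ is a nonzero multiple of the Vandermonde determinant of $\lambda_1^r,\dots,\lambda_{j-1}^r,\lambda_{j+1}^q,\dots,\lambda_n^q$. These numbers are distinct by simplicity and (7), so Theorem 1 applies. ∎

### 3.2. On–Off Loads

The preceding proof shows that $n$ switches produce a fixed fraction of the volume of $\mathcal Y_T$. For a load with two levels, we now determine when they produce the entire set.

**Theorem 2.** *Let $\mathcal Q=\{1,2\}$, let $A_1=A_2=A$ satisfy Assumption 1, and let $(A,v)$ be controllable, where $v=b_1-b_2$. Fix any $T>0$ and $q\in\mathcal Q$.*

*(a) We have $\mathcal Y_T^q=\mathcal R_{T,m}^q$ for some finite $m$ if and only if all eigenvalues of $A$ are real.*

*(b) Suppose that they are real. No $m<n$ suffices, and $\mathcal Y_T^q=\mathcal R_{T,n}^q$ if and only if*
$$\sum_{i=2}^ne^{-\alpha_iT}\le1.\tag{10}$$

*(c) If they are real and (10) holds, each point of $\mathcal Y_T^q$ arises from exactly one history (4) with $0\le k\le n$. Moreover,*
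$$\operatorname{vol}(\mathcal Y_T^q)=\frac{|\det[v,Av,\dots,A^{n-1}v]|}{\prod_{i<j}(\alpha_j-\alpha_i)}\sum_{\pi}\operatorname{sgn}(\pi)\frac{e^{-T(\Lambda_1^\pi+\dots+\Lambda_{n-1}^\pi)}}{\Lambda_1^\pi\cdots\Lambda_n^\pi},\tag{11}$$
*where $\pi$ ranges over the permutations of $\{1,\dots,n\}$ and $\Lambda_j^\pi=\alpha_{\pi(1)}+\dots+\alpha_{\pi(j)}$.*

The theorem applies to (2) after restriction to a translate of $V$, when the load has two levels, inertia and damping are fixed, and $A|_V$ has simple eigenvalues. Condition (10) omits the slowest rate $\alpha_1$. It can therefore hold at dwell times far shorter than the settling time of the grid.

**Example 1.** For $n=2$ and real eigenvalues, (10) always holds. Two switches generate the limit set for every $T>0$, and
$$\operatorname{vol}(\mathcal Y_T^q)=\frac{|\det[v,Av]|}{\alpha_2^2-\alpha_1^2}\Big(\frac{e^{-\alpha_1T}}{\alpha_1}-\frac{e^{-\alpha_2T}}{\alpha_2}\Big).$$

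**Remark 2.** For a real spectrum, classical moment theory replaces any on–off history by one that has at most $n$ switches and reaches the same state (Krein and Nudelman, 1977). The replacement may violate the dwell time. The new content of part (b) is that (10) is exactly the condition under which it never does.

The key step is an inequality between generalized Vandermonde determinants.

**Proposition 3.** *Let $0<\alpha_1<\dots<\alpha_n$ satisfy (10). Let $a_1<\dots<a_{n+1}$ satisfy $a_{l+1}-a_l\ge T$ for $l\le n-1$, and define*
$$H_l(a):=\big|\det(e^{-\alpha_ia_j})_{1\le i\le n,\ j\ne l}\big|.$$
*Then $H_1<H_2<\dots<H_n$.*

**Proof:** Fix $k\le n-1$. Let $\mathcal E_m$ be the span of the $m$ fastest exponentials, $e^{-\alpha_it}$ with $i>n-m$. For a set $Z$ of $m-1$ points outside $[a_k,a_{k+1}]$, let $p_Z\in\mathcal E_m$ vanish on $Z$ and satisfy $p_Z(a_k)=1$. By Fact 2, it exists, is unique, and is positive at $a_{k+1}$. For $Z_0=\{a_j:j\ne k,k+1\}$, writing $p_{Z_0}$ as a determinant gives
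$$p_{Z_0}(a_{k+1})=H_k/H_{k+1}.$$

We claim that each of the following changes from $Z$ to $Z'$ strictly increases $p_Z(a_{k+1})$:

1. deleting a point $\xi>a_{k+1}$;
2. replacing a point $\xi<a_k$ by a point $\xi'\in(\xi,a_k)\setminus Z$.

In either case, $h=p_{Z'}/p_Z$ extends analytically to $\mathbb R\setminus\{\xi\}$ and has a pole at $\xi$. It is injective there. Indeed, if $h$ took a value $c$ twice, the nonzero function $p_{Z'}-cp_Z=(h-c)p_Z\in\mathcal E_m$ would have at least $(m-2)+2$ zeros with multiplicity.

In case 1, $h$ is positive and monotone on $(-\infty,\xi)$ and blows up at $\xi$, so it increases there. In case 2, $h$ is monotone on $(\xi,\infty)$ with $h(\xi')=0$ and $h(a_k)=1$, so again it increases. In both cases $h(a_{k+1})>1$, which proves the claim.

Starting from $Z_0$, delete its $n-k\ge1$ points to the right of $a_{k+1}$. Then, for $j=1,\dots,k-1$ in that order, move $a_{k-j}$ right to $a_k-jT$ if it is not already there. The resulting $p\in\mathcal E_k$ satisfies $H_k/H_{k+1}<p(a_{k+1})$.

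The sequence $p(a_k+jT)$, $j\in\mathbb Z$, obeys the linear recurrence with characteristic polynomial $\prod_{i>n-k}(\mu-e^{-\alpha_iT})$. It vanishes for $1-k\le j\le-1$ and equals $1$ at $j=0$. Since $k\le n-1$, condition (10) gives
$$p(a_k+T)=\sum_{i>n-k}e^{-\alpha_iT}\le1.$$

It remains to show that $p$ decreases on $[a_k+T,\infty)$. This is clear for $k=1$. For $k\ge2$, Rolle's theorem places $k-2$ zeros of $p'$ between the zeros of $p$, leaving at most one to the right of $a_k-T$. There $p$ is positive and tends to zero at both ends, so it rises to a single peak and then decreases. The peak precedes $a_k+T$ because $p(a_k+T)\le p(a_k)$. Hence $p(a_{k+1})\le1$, and $H_k<H_{k+1}$. ∎

**Proof of Theorem 2:** Let $r$ be the other mode. By controllability, we can scale the eigenvectors so that $y_r^*-y_q^*=\sum_iu_i$. Write $y=y_q^*+\sum_ix_iu_i$.

Describe a history with $m$ switches by the times $0\le a_1<\dots<a_m$ elapsed since them. Call $a$ *admissible* if all its gaps $a_{l+1}-a_l$ are at least $T$. The empty sequence is allowed. By superposition, the point (4) has coordinates
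$$\psi_i(a)=\sum_{l=1}^m(-1)^{l-1}e^{\lambda_ia_l}.$$
Thus $\mathcal R_{T,m}^q$ is the image under $\psi$ of the admissible sequences of length at most $m$. It is compact: pass to a limit in $[0,\infty]$ in each entry and discard the infinite entries.

Call a length $m$ *reducible* if every admissible $a$ of length $m$ has the same image as a shorter admissible sequence with no entry below $a_1$. Such a reduction can be applied to the last $m$ entries of any longer admissible sequence. By compactness and Proposition 1, reducibility of $m$ implies $\mathcal Y_T^q=\mathcal R_{T,m-1}^q$.

*Step 1: non-real spectrum.* Suppose that $\lambda_i\notin\mathbb R$. Let $a$, of length $m'\le m$, maximize $\operatorname{Re}\psi_i$ over the admissible sequences of length at most $m$. Append a large entry $S$ with $(-1)^{m'}\operatorname{Re}e^{\lambda_iS}>0$. The new sequence is admissible and has a larger value of $\operatorname{Re}\psi_i$. Hence $\mathcal Y_T^q\ne\mathcal R_{T,m}^q$ for every $m$. From now on, $\lambda_i=-\alpha_i$ is real for all $i$.

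*Step 2: some length is reducible.* The case $n=1$ is covered by Step 3, so let $n\ge2$. Take $m=n\ell+1$ with $\ell$ odd. For $j=0,\dots,n$, let $w_j\in\mathbb R^m$ be the indicator vector of the indices $l\ge1+j\ell$. For admissible $a$, the alternating series estimate gives
$$\nabla\psi_i(a)\cdot w_j=-\alpha_i(-1)^j\theta_{ij}e^{-\alpha_ia_{1+j\ell}},\qquad1-e^{-\alpha_1T}\le\theta_{ij}\le1.$$

Put $\gamma=\min_i(\alpha_{i+1}-\alpha_i)$. In each maximal minor of $(\theta_{ij}e^{-\alpha_ia_{1+j\ell}})$, the antidiagonal term exceeds every other term in modulus by a factor of at least $(1-e^{-\alpha_1T})^ne^{\gamma\ell T}$. Choose $\ell$ so that this factor exceeds $n!$. All maximal minors are then nonzero with the same sign.

Cramer's rule gives smooth weights $c_j(a)>0$, summing to one, such that $\dot a=\sum_jc_j(a)w_j$ preserves $\psi$. This flow has bounded speed and decreases no entry and no gap, so it exists for all time. Since $\dot a_m=1$, its limit has fewer than $m$ finite entries. Thus $m$ is reducible, which proves (a).

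*Step 3: sufficiency of (10).* Starting from an admissible $a$ of length $n+1$, solve
$$\dot a_l=\frac{H_l(a)}{H_1(a)+\dots+H_{n+1}(a)}$$
in the open chamber $a_1<\dots<a_{n+1}$. By Fact 2, expanding a determinant with a repeated row gives $\sum_l(-1)^lH_le^{-\alpha_ia_l}=0$. Hence $\psi$ is constant along the solution. Every entry increases. By Proposition 3, the first $n-1$ gaps have positive derivatives whenever they are all at least $T$, so they remain at least $T$.

At the end of the maximal interval of existence, $a$ has a limit $a^*\in[0,\infty]^{n+1}$. This limit lies outside the chamber: either the interval is finite, or $\sum_la_l\to\infty$. Therefore $a_{n+1}^*=\infty$, or else $a_n^*=a_{n+1}^*<\infty$. In the first case, discard the infinite entries. In the second, discard the last two entries, whose contributions cancel. What remains is admissible, so $n+1$ is reducible.

*Step 4: uniqueness.* The map $\psi$ is injective on all increasing nonnegative sequences of length at most $n$, admissible or not. We recall Markov's argument. Let $\chi_a$ be the indicator of $[a_1,a_2)\cup[a_3,a_4)\cup\cdots$, with missing endpoints read as $\infty$. Then
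$$\psi_i(a)=\int_0^\infty\alpha_ie^{-\alpha_it}\chi_a(t)\,dt.$$
Suppose that $\psi(a)=\psi(a')$. We may assume that $a$ has length $m\ge1$ and that $a_1\le a_1'$. Take $p\in\mathcal E_m$ with zeros $a_2,\dots,a_m$ and $p(a_1)>0$. The function $p(\chi_a-\chi_{a'})$ is nonnegative and has integral zero. Thus $\chi_a=\chi_{a'}$ almost everywhere, and $a=a'$.

*Step 5: necessity of (10).* Put $\mu_i=e^{-\alpha_iT}$, and suppose that $\sum_{i\ge2}\mu_i>1$. At $a^0=(T,2T,\dots,nT)$, the Jacobian $J$ of $\psi$ is invertible by Fact 2. For large $S$, the admissible sequence $(a^0,S)$ produces the point
$$x(S)=\psi(a^0)+(-1)^ne^{-\alpha_1S}(e_1+o(1))$$
of $\mathcal Y_T^q$. By the inverse function theorem, $x(S)=\psi(\hat a)$, where
$$\hat a=a^0+e^{-\alpha_1S}(\eta+o(1)),\qquad J\eta=(-1)^ne_1.$$

Since $J_{il}=(-1)^l\alpha_i\mu_i^l$, the polynomial $G(\mu)=\sum_l(-1)^{n-l}\eta_l\mu^{l-1}$ vanishes at $\mu_2,\dots,\mu_n$ and is positive at $\mu_1$. Hence $G(\mu)=\eta_n\prod_{i\ge2}(\mu-\mu_i)$ with $\eta_n>0$. Comparing coefficients gives
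$$\eta_{n-1}=\eta_n\sum_{i\ge2}\mu_i>\eta_n.$$
For large $S$, therefore, $\hat a_n-\hat a_{n-1}<T$. By Step 4, $\hat a$ is the only sequence of length at most $n$ that represents $x(S)$. Thus $x(S)\notin\mathcal R_{T,n}^q$.

*Step 6: volume.* Sequences of length less than $n$ have an image of measure zero. For length $n$, make the unimodular substitution $a_{n+1-j}=t_j+\dots+t_n$. By Fact 2, the Jacobian of $\psi$ has modulus
$$\alpha_1\cdots\alpha_n\det\big(e^{-\alpha_ia_{n+1-j}}\big)_{i,j}=\alpha_1\cdots\alpha_n\sum_\pi\operatorname{sgn}(\pi)\exp\Big(-\sum_j\Lambda_j^\pi t_j\Big)>0.$$
Hence $\mathcal R_{T,n}^q$ has positive volume, and no $m<n$ suffices. This completes (b).

By Step 4, we obtain the volume of $\mathcal R_{T,n}^q$ by integrating over $t_1,\dots,t_{n-1}\ge T$, $t_n\ge0$, and multiplying by $|\det[u_1,\dots,u_n]|$. Finally, $v=\pm\sum_i\alpha_iu_i$, so
$$|\det[v,Av,\dots,A^{n-1}v]|=\alpha_1\cdots\alpha_n\,|\det[u_1,\dots,u_n]|\prod_{i<j}(\alpha_j-\alpha_i).$$
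Together with Steps 3 and 4, this proves (c). ∎

## 4. Illustration in the IEEE 39-Bus System

We take the generator and controller parameters used by Abdelgalil et al. (2025): ten generators with $\tau_g=2$, $K_g=20$, and $\zeta_g=0.1$, together with $\tau_z=10$ and $\beta=-0.1$. Then $V=\{(\omega,P,z):P\in\mathbb R\mathbf 1\}$, so the limit set lies in a three-dimensional affine subspace of the twelve-dimensional state space. The eigenvalues on $V$ are the roots of
$$(Ms+D)(20s^2+12s)+2000s+200.1.$$
Consider an on–off load with two illustrative choices of inertia and damping. All values below are rounded.

For $(M,D)=(100,21)$, the eigenvalues are $-0.0945$ and $-0.358\pm0.965\,\mathrm i$. By Corollary 1, the volume exponent is $\kappa_3\approx0.547$, compared with $0.189$ for the tube. By Theorem 2(a), no bounded number of switches generates the limit set.

For $(M,D)=(10,100)$, representing low inertia and strong virtual damping, the eigenvalues are $-0.0653$, $-1.741$, and $-8.793$. Condition (10) holds for all $T\ge0.17$ s, although the slowest time constant exceeds $15$ s. For these dwell times, three switches generate the limit set exactly, and (11) gives its volume in each mode.

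## 5. Conclusion

Under Assumptions 1 and 2, the arcs obtained for infinitely slow switching thicken at large finite dwell times into a set of positive volume. Its covering numbers are determined, up to constants, by the decay rates of the modes. For an overdamped on–off system, the explicit construction of the limit set survives exactly, with $n$ switches in place of one precisely when (10) holds.

The constants in Theorem 1 are not explicit, and Theorem 2 treats only two modes with a common matrix. Exact descriptions for several load levels, switching inertia, or continuously varying demand remain open.

## 6. Appendix

**Proof of Proposition 1:** Choose $c>1$ and $\nu>0$ with $|e^{A_qt}|\le ce^{-2\nu t}$ for all $q$ and $t\ge0$, and put $T_0=\nu^{-1}\ln c$. For $T\ge T_0$, a complete dwell interval of length $t$ has a transition matrix of norm at most $e^{-\nu t}$. Any time interval contains at most two incomplete dwell intervals. If its length is $t$, its transition matrix thus has norm at most $c^2e^{-\nu t}$. For a common matrix, this bound holds for all $T>0$. By variation of constants, all points (4) lie in $R\mathbb B$, where
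$$R=c^2\big(\max_q|y_q^*|+\nu^{-1}\max_q|b_q|\big).$$

Compare a solution from $\mathcal K$ with the solution that has the same mode and timer but starts at the equilibrium of the initial mode. While in mode $q$, the latter has its $y$-component in $\bigcup_m\mathcal R_{T,m}^q$. The difference between the two tends to zero uniformly as $t\to\infty$. Since $j\le1+t/T$, the condition $t+j\to\infty$ forces $t\to\infty$. Hence $\mathcal Y_T^q\subset\overline{\bigcup_m\mathcal R_{T,m}^q}$.

Conversely, a solution can rest at $(y_{q_0}^*,q_0,1)$ for an arbitrarily long time before executing the history (4). Each such point therefore belongs to $\mathcal Y_T^q$. That set is closed, because $\Omega(\mathcal K)$ is closed and the timer ranges over a compact interval. ∎
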